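\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\relu}{\operatorname{re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\orpg}{\mathrm{ORP}_{\mathsf{graph}}}
\newcommand{\orpn}{\mathrm{ORP}_{\mathsf{node}}}
\newcommand{\Plin}{\Psi_{\mathsf{lin}}}
\newcommand{\Peq}{\Psi_{\mathsf{eq}}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}
\newcommand{\NEXP}{\textsc{NExpTime}}

\title{Tight Limits in Exact and Approximate Verification\\ of Message-Passing Neural Networks}
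\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S\"alzer and Lange proved that output reachability of graph-classifier Message Passing Neural Networks (MPNN) is undecidable over graphs of unbounded size, degree four and sufficiently expressive labels, and they asked for tight bounds. We show that large connected components are the only structural requirement, that one number from $[0,1]$ per node suffices, and that approximation does not help. Over \emph{every} class of graphs with unbounded components, no algorithm distinguishes MPNN whose output is constantly zero from MPNN whose output is unbounded. If the class has bounded degree, as the class of paths does, this holds for one layer and a single readout neuron. For classes closed under induced subgraphs we obtain a complete classification: output reachability is NP-complete if the class is finite, \NEXP-complete if it is infinite with bounded components, and undecidable otherwise. For node classifiers, the dividing line is bounded degree.
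\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) is trained on finitely many graphs and then applied to graphs of any size. A safety guarantee for such a model should therefore cover all graphs that can occur in its application. Two kinds of guarantees are common. An \emph{output reachability property} (ORP) states that some valid input leads to a specified, usually unwanted, output. An \emph{adversarial robustness property} (ARP) states that all valid inputs lead to acceptable outputs.

\citet{SL23} showed that neither kind can be verified in general for graph classifiers from the model of \emph{Message Passing Neural Networks} (MPNN) of \citet{Gilmer}. Their reduction uses ladder-like graphs of degree four, labels with many dimensions, some of which hold unbounded integers, and a test for exact equality. This leaves room for hope in three directions. Applications come with restricted graphs, such as trees or molecules, which need not contain these ladders. Features are usually few and normalised. Finally, one would often be content with a procedure that certifies properties holding with a wide margin.

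We show that none of these restrictions helps, even when all three are imposed together. Fix any class of graphs whose connected components are of unbounded size, and give each node a single label from $[0,1]$. Then no algorithm can tell an MPNN that outputs $0$ on all valid inputs from one that outputs arbitrarily large numbers. The condition on the class is optimal: for a hereditary class with bounded components, verification is possible, and we determine its exact complexity. We also show that the degree bound under which \citet{SL23} verify node classifiers cannot be relaxed on any class. For hereditary classes, this answers their question about tight bounds.

Sect.~\ref{sec:prelim} fixes the setting and Sect.~\ref{sec:overview} states the results. The impossibility results are proved in Sect.~\ref{sec:imp} and the possibility results in Sect.~\ref{sec:pos}. Four technical arguments are deferred to App.~\ref{app}. Sect.~\ref{sec:summary} discusses the scope of the results.

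\subsection{Related Work}

The closest work is Theorem~1 of \citet{SL23}, which we strengthen within the same MPNN model. We borrow from its proof the use of non-negative penalties that are summed in the readout, and the orientation of undirected chains by three cyclically repeated colours.

\citet{BLMT24} study GNN over graphs with Boolean labels. They use Hilbert's tenth problem to show that satisfiability is undecidable for ReLU networks, even without global readout. We start from the same problem in Sect.~\ref{sec:hub} and~\ref{sec:universal}. Their reductions need unbounded degree and are free to choose the shape of the graph, whereas ours must work inside an arbitrary prescribed class. With truncated ReLU, satisfiability is decidable for local networks \citep{BLMT24,Nunn}, and also when local and global aggregation occur in separate layers \citep{BLPT26}. See \citet{KL26} for a survey.

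\NEXP{} bounds are known for quantised GNN with global readout \citep{CSST25}, and \citet{S26} proves \NEXP-hardness for node classifiers over graphs of bounded degree. Our lower bound concerns unquantised networks with one layer over graphs without edges. It uses sums of reciprocals of primes, as \citet{Woj} does for strong NP-hardness. Our upper bound describes sums of arbitrarily many points of a polyhedron in mixed linear arithmetic, in the manner of \citet{PK08}.

The encoding of Turing machines by piecewise affine maps of the plane is due to \citet{Moore}; see also \citet{KCG}. Such simulations are destroyed by arbitrarily small errors, so they do not by themselves exclude approximate verification. Our main technical step is a simulation that pays a small reward for halting and in which every incorrect run costs more than it earns. In Sect.~\ref{sec:universal} we exclude cycles through the multiplicative independence of $2$ and $3$, an idea from \citet{Kari}.

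We are not aware of an earlier classification of MPNN verification by graph classes, or of an earlier result excluding approximate verification of MPNN over graphs of bounded degree with bounded labels.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs and classes of graphs.}
Graphs are finite, non-empty, undirected and without loops. A labelled graph assigns a vector from $\Real^m$ to each node; for $m=1$ the labels are \emph{scalar}. A \emph{class} $\cC$ is a non-empty set of unlabelled graphs, taken up to isomorphism, and a \emph{$\cC$-graph} is a labelled graph whose underlying graph is in $\cC$. The class has \emph{bounded components} if there is a common bound on the number of nodes in the connected components of its members. It is \emph{hereditary} if it is closed under induced subgraphs. Since shortest paths are induced, for all $d$ and $n$ every sufficiently large connected graph has a node of degree greater than $d$ or an induced path with $n$ nodes.

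\paragraph{Neural networks.}
A \emph{neural network} (NN) is a feed-forward network with rational parameters, written in binary, and activation $\relu(x)=\max(0,x)$ at all neurons. Every non-negative function built from rational affine functions by linear combinations, $\max$ and $\min$ is computed by an NN of polynomial size, with signed intermediate values carried as differences. In particular, we may use non-negative continuous piecewise linear functions of one variable with rational data.

Norms and distances refer to the maximum norm. If $K$ is a non-empty finite union of closed rational polyhedra, then an NN for $\dist(x,K)$ can be constructed. Indeed, for one polyhedron $K$, Fourier--Motzkin elimination of $y$ from $y\in K\land\|x-y\|\le t$ expresses the distance as a maximum of affine functions, and a union corresponds to a minimum.

\paragraph{Message passing neural networks.}
For a function $f$ on the nodes of a graph, let $(\odot f)(v)$ be the sum of $f(u)$ over all neighbours $u$ of $v$. An MPNN $N$ with $k$ layers is given by NN $N_1,\dots,N_k$ and a readout NN $N_r$. Let $x^0(v)$ be the label of $v$ and let
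\[ x^i(v)=N_i\bigl(x^{i-1}(v),(\odot x^{i-1})(v)\bigr). \]
A \emph{graph classifier} outputs $N(\gG)=N_r(\sum_v x^k(v))$. A \emph{node classifier} outputs $N(\gG,v)=N_r(x^k(v))$.

\paragraph{Input and output specifications.}
Let $\Plin$ be the set of Boolean combinations of rational linear inequalities, and let $\Peq\subseteq\Plin$ consist of the equations $y_i=b$. For a class $\cC$, the set $\Phi_\cC$ contains, for each $\lambda\in\Plin$, the input specification ``the input is a $\cC$-graph and all its labels satisfy $\lambda$''.

\paragraph{Formal verification.}
A triple $(N,\varphi,\psi)$ holds as an ORP if some input satisfying $\varphi$ yields an output satisfying $\psi$. It holds as an ARP if all such inputs do. We write $\orpg(\Phi,\Psi)$ and $\orpn(\Phi,\Psi)$ for the ORP of graph and node classifiers with specifications from $\Phi$ and $\Psi$. Such a set is \emph{formally verifiable} if it is decidable which of its members hold. The ARP $(N,\varphi,\psi)$ is the negation of the ORP $(N,\varphi,\neg\psi)$, so results for $\Plin$ transfer to ARP by complementation. A Turing machine \emph{halts} if it does so on the empty tape.

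\section{Overview of Results}
\label{sec:overview}

Our main result places no closure or computability assumption on the class.

\begin{theorem}[Section~\ref{sec:imp}]
\label{th:gap}
Let $\cC$ be any class with unbounded components. From a Turing machine $M$ one can compute a graph classifier $N_M$, with scalar labels and a readout NN consisting of one neuron, such that the following holds.
\begin{enumerate}
\item[(a)] If $M$ does not halt, then $N_M(\gG)=0$ for every graph $\gG$ with labels in $[0,1]$.
\item[(b)] If $M$ halts, then $N_M$ takes arbitrarily large values on $\cC$-graphs with labels in $[0,1]$.
\end{enumerate}
If $\cC$ has a subclass of bounded degree with unbounded components, then $N_M$ has one layer. Otherwise it has five.
\end{theorem}

One layer thus suffices for paths, cycles, trees, planar graphs and the class of all graphs. The theorem implies that reachability of $y\ge1$ is undecidable and that the supremum of the output cannot be approximated to any additive or multiplicative error. Since non-halting is not recursively enumerable, it also limits incomplete methods: every sound verifier fails to prove \emph{any} finite output bound for some network that is constantly zero on the valid inputs.

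The interval $[0,1]$ can be replaced by small perturbations of prescribed labels.

\begin{corollary}
\label{cor:arp}
Let $\mathcal F$ be any set of labelled graphs with unbounded components and labels from a finite set of rational vectors, and let $\varepsilon>0$. Let $\varphi$ describe the graphs obtained from members of $\mathcal F$ by changing the first coordinate of each label by at most $\varepsilon$. Then the ARP $(N,\varphi,y_1>y_2)$ are not formally verifiable, even for graph classifiers $N$ that have at most six layers and satisfy $y_1>y_2$ on all of $\mathcal F$.
\end{corollary}

For exact reachability with vector labels, one layer is enough on every class, and the network can be fixed once and for all.

\begin{theorem}[Section~\ref{sec:universal}]
\label{th:universal}
There is a one-layer graph classifier $U$, with some label dimension $m$, such that for every $b\in\Nat$ and every class $\cC$ with unbounded components the following are equivalent: the $b$-th Turing machine halts; $U(\gG)=(0,b)$ for some labelled graph $\gG$; $U(\gG)=(0,b)$ for some $\cC$-graph $\gG$ with labels in $[0,1]^m$.
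\end{theorem}

The next theorem provides the converse and completes the picture for hereditary classes.

\begin{theorem}[Section~\ref{sec:pos}]
\label{th:tri}
Let $\cC$ be a hereditary class. Then $\orpg(\Phi_\cC,\Plin)$ is
\begin{enumerate}
\item[(i)] NP-complete if $\cC$ is finite,
\item[(ii)] \NEXP-complete if $\cC$ is infinite and has bounded components,
\item[(iii)] undecidable if $\cC$ has unbounded components.
\end{enumerate}
All three lower bounds hold for one-layer MPNN and output specifications from $\Peq$.
\end{theorem}

For node classifiers, the degree takes the place of the component size. The possibility direction below is a straightforward adaptation of Theorem~2 of \citet{SL23}; our contribution is the other direction.

\begin{theorem}[Sections~\ref{sec:hub} and~\ref{sec:pos}]
\label{th:node}
For every class $\cC$ of unbounded degree, one can compute from $M$ a six-layer node classifier with scalar labels that has properties (a) and (b) of Theorem~\ref{th:gap}. For a hereditary class $\cC$ with decidable membership, $\orpn(\Phi_\cC,\Plin)$ is formally verifiable if and only if $\cC$ has bounded degree.
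\end{theorem}

\section{The Impossibility of Verifying MPNN Over Classes With Unbounded Components}
\label{sec:imp}

A large component contains a long induced path or a node of high degree, and we give one construction for each case. On paths, the obstacle is that bounded labels can only store a long computation in very fine digits. A tiny violation of the rules is then enough to fake a halting run, and a continuous network can only impose a tiny penalty for it. We therefore make the reward for halting tinier still. A correct run earns a positive amount at no penalty, and repeating it along the path makes the output as large as we like.

We first realise this idea in an intermediate model, which we then translate into MPNN. After that we treat nodes of high degree, and finally we construct the network $U$.

\subsection{From Turing Machines to Area-Preserving Programs}

An \emph{area-preserving program} (APP) is a finite directed multigraph of \emph{locations} and \emph{transitions} with two distinct locations $\lin$ and $\lout$. No transition enters $\lin$ or leaves $\lout$. Each transition $e$ carries a \emph{guard} $X_e\subseteq\Real^2$ and a rational affine map $A_e\colon\Real^2\to\Real^2$ whose linear part has determinant $1$.

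A \emph{run} consists of a walk $e_0,\dots,e_{n-1}$ from $\lin$ to $\lout$ and points $y_0,\dots,y_n\in\Real^2$, which are arbitrary except that $y_0=(\rho,0)$ for some $\rho\in\Real$. Its \emph{reward} is $\rho$ and its \emph{defect} is
\[ E=\sum_{i<n}\bigl(\dist(y_i,X_{e_i})+\|y_{i+1}-A_{e_i}y_i\|\bigr). \]
An APP is \emph{profitable} if some run has $E=0$ and $\rho>0$. It is \emph{$C$-safe} if all runs satisfy $\rho\le CE$.

\begin{lemma}
\label{lem:tm}
From a Turing machine $M$ one can compute an APP, with compact rational boxes as guards, that is profitable if $M$ halts and $4$-safe otherwise.
\end{lemma}

\begin{proof}
We may assume that $M$ is deterministic, has one tape indexed by $\Int$, and uses the symbols $0,\dots,g-1$, where $0$ is the blank. We may also assume that it starts on cell $0$, moves in every step, never moves to a negative cell, never writes a blank, never re-enters its initial state $\lin$, and stops only in the state $\lout\ne\lin$. Then, whenever $M$ scans a blank, all cells to the right of the head are blank too.

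Let $B=8g$ and $\theta=1/(16B)$. A tape $(t_j)_{j\in\Int}$ with head position $h$ is encoded by the point
\[ \Bigl(\sum_{j\ge0}t_{h+j}B^{-j},\ \sum_{j\ge0}t_{h-1-j}B^{-j}\Bigr)\in[t_h,t_h+\tfrac18]\times[t_{h-1},t_{h-1}+\tfrac18]. \]
Put $I_0=[0,\theta]$ and $I_t=[t,t+\frac14]$ for $t>0$. The locations are the states of $M$. Suppose that $M$, in state $q$ and scanning $t$, writes $t'$ and enters $q'$. For every symbol $u$ we add a transition from $q$ to $q'$ with guard $I_t\times[u,u+\frac14]$ and map
\[ (a,b)\mapsto
\begin{cases}
\bigl(B(a-t),\ t'+b/B\bigr)&\text{if $M$ moves right,}\\
\bigl(u+(a-t+t')/B,\ B(b-u)\bigr)&\text{if $M$ moves left.}
\end{cases} \]
For $q=\lin$ we keep only the transition with $t=u=0$. The guards of different transitions leaving the same location have distance at least $3/4$.

Let $y_i^*$ be the encoded tape and $h_i$ the head position after $i$ steps of $M$. Let $e_i^*$ be the transition for the next step, with $u$ the symbol to the left of the head. Then $y_0^*=(0,0)$, $y_i^*\in X_{e_i^*}$ and $y_{i+1}^*=A_{e_i^*}y_i^*$. The linear part of $A_{e_i^*}$ is $\diag(B^{h_{i+1}-h_i},B^{h_i-h_{i+1}})$.

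If $M$ halts after $n$ steps, take $\rho=\theta B^{-n}$ and $y_i=y_i^*+(B^{h_i}\rho,0)$. Since $B^{h_i}\rho\le\theta\le1/8$, all guards are met, and the run has defect $0$.

Now assume that $M$ does not halt and that some run has $\rho>4E$. The first guard gives $\rho\le\theta+E$, so $0<\rho\le2\theta$. Let $H\ge1$ be the least integer such that $\sigma:=B^H\rho>2\theta$. Then
\[ \theta<\sigma/2,\qquad \sigma\le2B\theta=1/8,\qquad E\le B^HE<\sigma/4. \]
We show by induction on $i$ that $n\ge i$, and that $e_j=e_j^*$ and $h_j<H$ for all $j<i$. This is a contradiction because $n$ is finite.

The case $i=0$ is trivial. Assume the claim for $i$. Then $h_0,\dots,h_i\in[0,H]$. With $\epsilon_j=y_j-A_{e_{j-1}}y_{j-1}$ we have
\begin{equation}
\label{eq:dev}
y_i-y_i^*=(B^{h_i}\rho,0)+\sum_{j=1}^{i}\diag(B^{h_i-h_j},B^{h_j-h_i})\,\epsilon_j ,
\end{equation}
and the sum has norm at most $B^HE<\sigma/4$. As $M$ does not halt, the current location is not $\lout$, so $n>i$. Moreover, $\dist(y_i^*,X_{e_i})\le\sigma+\sigma/4+E<3/4$, which forces $e_i=e_i^*$.

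Suppose that $h_i=H$. Then this cell is visited for the first time, so the first coordinate of $y_i^*$ is $0$ and the guard of $e_i$ uses $I_0$. By (\ref{eq:dev}), the first coordinate of $y_i$ exceeds $3\sigma/4$. By the guard, it is at most $\theta+E<3\sigma/4$. Hence $h_i<H$, which completes the induction.
\end{proof}

A node on a path with scalar labels sees only $x_i$ and $x_{i-1}+x_{i+1}$. It can therefore check a recurrence $x_{i-1}+x_{i+1}=f(x_i)$. This recurrence acts on pairs $(x_i,x_{i-1})$ by the map
\[ T_f(a,b)=(f(a)-b,\ a), \]
which is the reason for requiring determinant $1$. Call an APP \emph{elementary} if each transition $e$ has a guard $J_e\times\Real$, with $J_e$ a compact rational interval, and a map $T_{f_e}$, with $f_e$ a rational affine function. Factoring the maps of Lemma~\ref{lem:tm} into shears gives the following; see App.~\ref{app:elem}.

\begin{lemma}
\label{lem:elem}
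From $M$ one can compute a number $C_0$ and an elementary APP $\Pi_M$ that is profitable if $M$ halts and $C_0$-safe otherwise. Exactly one transition leaves $\lin$. It does not enter $\lout$, and its interval is contained in $[0,1]$.
\end{lemma}

\subsection{From Area-Preserving Programs to One-Layer MPNN}
\label{sec:path}

Fix $d\ge2$. A \emph{colour} is a pair $c=(e,j)$ of a transition of $\Pi_M$ and a \emph{phase} $j\in\Int_3$. We write $J_c$ and $f_c$ for $J_e$ and $f_e$. The colour is \emph{initial} if $e$ leaves $\lin$ and \emph{final} if $e$ enters $\lout$. If $e'$ starts where $e$ ends, then $(e',j+1)$ is a \emph{successor} of $(e,j)$, and $(e,j)$ is a \emph{predecessor} of $(e',j+1)$. A set of colours is \emph{admissible} for $c$ if it consists of one predecessor of $c$, omitted if $c$ is initial, and one successor of $c$, omitted if $c$ is final.

Identify the colours with $1,\dots,r$ and choose an integer $R\ge1$ such that all $J_c$ and $f_c(J_c)$ lie in $[-R,R]$. Put
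\[ \gamma=3^{-r}/16,\qquad \eta=\gamma/(16R),\qquad \kappa_c=7/8+3^c\gamma,\qquad \kappa_S=\textstyle\sum_{c\in S}\kappa_c . \]
If $S\ne S'$ are multisets of at most two colours, then $|\kappa_S-\kappa_{S'}|\ge\gamma$. For different sizes this follows from $7/8<\kappa_c\le15/16$, and for equal sizes from the uniqueness of ternary expansions.

For $x\in J_c$, we say that the label $\kappa_c+\eta x\in[3/4,1]$ has colour $c$ and \emph{value} $x$. Let $Z$ consist of all these labels and the label $0$, which marks unused nodes. The permitted pairs of a label and a neighbour sum form the set $K\subseteq Z\times[0,d]$, defined as the union of $\{0\}\times[0,d]$ and
\[ \bigl\{(\kappa_c+\eta x,\ \kappa_S+\eta y)\ \big|\ S\text{ admissible for }c,\ x\in J_c,\ |y|\le R,\ y=f_c(x)\text{ unless $c$ is final}\bigr\}. \]
This is a finite union of compact rational polyhedra.

Define $w\colon\Real\to[0,1]$ as follows. On a label with an initial colour, $w$ returns its value. On the rest of $Z$ it is $0$. It is linear across the gaps of $Z$ and constant beyond the extreme points of $Z$. For a graph with labels $z_v$ and neighbour sums $s_v=(\odot z)(v)$, put
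\[ p_v=\dist((z_v,s_v),K),\qquad P=\textstyle\sum_v p_v,\qquad W=\textstyle\sum_v w(z_v). \]

\begin{lemma}
\label{lem:penalty}
From $M$ and $d$ one can compute a rational $C>0$ such that, if $M$ does not halt, then $W\le CP$ for every graph with labels in $[0,1]$, whatever its degree.
\end{lemma}

The proof, given in App.~\ref{app:penalty}, rounds all labels to $Z$ and follows successors from each rewarded node. Either this yields a run, whose defect pays for the reward by safety, or it leads to a node whose penalty is bounded away from zero.

Let $N_{M,d}$ be the MPNN whose only layer computes $(w(z_v),p_v)$ and whose readout is the neuron $\relu(W-CP)$.

\begin{lemma}
\label{lem:repeat}
If $M$ halts, then for every $b$, every graph of degree at most $d$ with a sufficiently large component has a labelling in $[0,1]$ on which $N_{M,d}$ outputs at least $b$.
\end{lemma}

\begin{proof}
Take a run $e_0,\dots,e_{n-1}$ of $\Pi_M$ with defect $0$ and reward $\rho>0$. Its points have the form $y_i=(x_i,x_{i-1})$, where $x_{-1}=0$, $x_0=\rho$, and for $i<n$ we have $x_i\in J_{e_i}$ and $x_{i-1}+x_{i+1}=f_{e_i}(x_i)$. Form a block of $n$ labels, in which label $i$ has colour $(e_i,i\bmod3)$ and value $x_i$.

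A sufficiently large component contains an induced path with $k(n+1)$ nodes. Write $k$ copies of the block on it, each followed by a $0$, and label all other nodes with $0$. Nodes in a block have penalty $0$ because the path is induced. All other nodes have penalty $0$ because their neighbour sums lie in $[0,d]$. The output is $k\rho$, and $k$ is arbitrary.
\end{proof}

\subsection{From Diophantine Equations to Nodes of High Degree}
\label{sec:hub}

Classes such as the stars or the complete graphs have no long induced paths. Here we represent integers by numbers of neighbours. Call a polynomial in $n_1,\dots,n_r,x_1,\dots,x_s$ \emph{bi-affine} if it is an integer combination of the terms $1$, $n_j$, $x_k$ and $n_jx_k$. App.~\ref{app:dio} derives the following normal form from the solution of Hilbert's tenth problem.

\begin{lemma}
\label{lem:dio}
There are $r,s$ and finite lists $(Q_i)$ and $(Q_i')$ of bi-affine polynomials such that, for every $b\in\Nat$, the following are equivalent.
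\begin{enumerate}
\item[(i)] The $b$-th Turing machine halts.
\item[(ii)] Some $n\in\Nat^r$ and $x\in[0,1]^s$ satisfy $n_1=b$ and $Q_i(n,x)=0$ for all $i$.
\item[(iii)] Some $n\in\Nat^r$ and $x\in[0,1]^s$ satisfy $n_1=b$ and $Q_i'(n,x)>0$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:hub}
From $M$ one can compute four MPNN layers that take scalar labels and produce a value $\alpha(v)\ge0$ at each node, with the following properties. If $M$ does not halt, then $\alpha$ vanishes on all labelled graphs. If $M$ halts, then there are $\alpha_0>0$ and $d_0$ such that, for every graph and every node $v$ of degree at least $d_0$, some labelling in $[0,1]$ gives $\alpha(v)=\alpha_0$.
\end{lemma}

\begin{proof}
Let $M$ be the $b$-th machine. Add $n_1-b+1$ and $b-n_1+1$ to the list $(Q_i')$. Then $M$ halts if and only if all $Q_i'$ are positive at some point of $\Nat^r\times[0,1]^s$.

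We use the roles \emph{idle}, \emph{hub}, \emph{counter $j$} for $j\le r$, and \emph{parameter $k$} for $k\le s$. Assign to them pairwise disjoint closed rational intervals of positive length, with the idle interval centred at $0$ and all others inside $(0,1]$. The first layer computes the following continuous piecewise linear functions of the label, all with values in $[0,1]$.
\begin{itemize}
\item The function $h$ is $1$ on the hub interval and $0$ on all other intervals. The function $c_j$ is defined in the same way for counter $j$.
\item The function $\xi_k$ maps the middle third of the interval of parameter $k$ onto $[0,1]$ and is $0$ on all other intervals.
\item The function $o$ is $0$ on the middle third of each interval and $1$ outside the intervals.
\end{itemize}
Thus $o<1$ at a node implies that $h$ and all $c_j$ are exactly $0$ or $1$ there. The next layers retain all earlier values and compute
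\begin{align*}
\text{layer 2:}\quad& n_j=\odot c_j,\qquad x_k=\min(h,\odot\xi_k),\qquad o'=o+\odot o+\relu(\odot h-1),\\
\text{layer 3:}\quad& g_{jk}=\min(c_j,\odot x_k),\\
\text{layer 4:}\quad& \alpha=\relu\bigl(\min(h,\ 1-o-\odot o',\ \textstyle\min_i\widetilde Q_i')\bigr).
\end{align*}
Here $\widetilde Q_i'$ is the affine expression obtained from $Q_i'$ by replacing each product $n_jx_k$ by $\odot g_{jk}$.

Suppose that $\alpha(v)>0$. Then $o(v)<1$ and $h(v)>0$, so $h(v)=1$. Let $u$ be a neighbour of $v$. Since $o'(u)<1$, the functions $h$ and $c_j$ are Boolean at $u$ and at all neighbours of $u$, and $(\odot h)(u)<2$. Hence $h$, and with it each $x_k$, vanishes at all neighbours of $u$ other than $v$. It follows that $(\odot x_k)(u)=x_k(v)\in[0,1]$ and $g_{jk}(u)=c_j(u)x_k(v)$. Summing over $u$ gives $n_j(v)\in\Nat$ and $(\odot g_{jk})(v)=n_j(v)x_k(v)$. So all $Q_i'$ are positive at $(n(v),x(v))$, and $M$ halts.

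Conversely, let all $Q_i'$ be positive at $(n,x)$, and let $v$ have degree at least $d_0=s+\sum_jn_j$. Using labels from the middle thirds, make $v$ a hub, give $n_j$ of its neighbours the role counter $j$, and give one further neighbour the role parameter $k$ with $\xi_k=x_k$, for all $j$ and $k$. Label all other nodes with $0$. Then $o$ and $o'$ vanish everywhere, and the calculation above gives $\alpha(v)=\min(1,\min_iQ_i'(n,x))=:\alpha_0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:gap}.}
If $\cC$ has a subclass of degree at most $d$ with unbounded components, take $N_M=N_{M,d}$. Lemma~\ref{lem:penalty} gives (a) and Lemma~\ref{lem:repeat} gives (b).

Otherwise $\cC$ has unbounded degree. Extend the layers of Lemma~\ref{lem:hub} by a fifth layer computing $\odot\alpha$, and let the readout return the sum, which is $\sum_v\deg(v)\alpha(v)$. If $M$ does not halt, this is always $0$. If $M$ halts, it reaches $\deg(v)\alpha_0$ for nodes $v$ of arbitrarily high degree. \qed

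\paragraph{Proof of Corollary~\ref{cor:arp}.}
Let $F$ be the finite set of first coordinates of labels in $\mathcal F$. Choose a positive rational $\varepsilon'\le\varepsilon$ that is at most half the distance between any two elements of $F$. Take $N_M$ for the class underlying $\mathcal F$, prepend a layer that maps the first coordinate $z$ to $\min(1,\dist(z,F)/\varepsilon')$, and output $(1,N_M)$.

On $\mathcal F$ the new layer produces only zeros, and both versions of $N_M$ output $0$ on the all-zero labelling. The permitted perturbations produce all labellings in $[0,1]$. Hence the ARP holds if and only if $M$ does not halt. \qed

\subsection{A Single Network for All Classes}
\label{sec:universal}

For exact reachability, one layer can force a set of nodes to carry the same vector $x$. The readout then obtains the products $n_jx_k$ by summation.

\paragraph{Proof of Theorem~\ref{th:universal}.}
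Take $r$, $s$ and $(Q_i)$ from Lemma~\ref{lem:dio}. A \emph{record} consists of a colour $c\in\{0,\dots,r\}$, a phase $j\in\Int_3$, a tag $t\in[1/6,1]$ and a vector $x\in[0,1]^s$. It is written as a label with $r+1$ colour blocks and three phase blocks. Colour block $c$ holds $(1,x)$, phase block $j$ holds $(1,t,x)$, and all other blocks are zero.

Let $K'$ be the set of pairs of a label and a neighbour sum for which one of the following holds.
\begin{itemize}
\item The label is zero or a record of colour $0$.
\item The label is a record $(c,j,t,x)$ with $c\ne0$, and phase block $j-1$ of the neighbour sum is $(1,t',x)$ for some $t'$ with $t\in\{2t',t'/3\}$.
\end{itemize}
This is a finite union of closed rational polyhedra. The layer of $U$ outputs the distance to $K'$ and the componentwise ReLU of the label. The readout thus receives the total distance $P$ and a sum $(n_c,y_c)$ for each colour block $c$. It outputs
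\[ \bigl(P+|n_0-1|+\textstyle\sum_i|\widetilde Q_i|,\ \ n_1\bigr), \]
where $\widetilde Q_i$ is obtained from $Q_i$ by replacing each term $x_k$ by $(y_0)_k$ and each term $n_cx_k$ by $(y_c)_k$.

Suppose that the output is $(0,b)$. Then every label is zero or a record, and exactly one node, the \emph{root}, has colour $0$. Every other node with a record has exactly one neighbour of the preceding phase, its \emph{parent}, and both carry the same $x$. The tag of a node is $2$ or $1/3$ times that of its parent. Tags are positive and no non-empty product of these two factors is $1$, so the parent relation has no cycle. Every chain of parents therefore ends at the root, and all records carry the same $x$. Hence $n_c\in\Nat$ and $y_c=n_cx$ for all $c$, so condition (ii) of Lemma~\ref{lem:dio} holds and the machine halts.

Conversely, let $(n,x)$ satisfy condition (ii), and let $\ell=\sum_{c=1}^rn_c$. Some graph in $\cC$ has a node $v_0$ with distinct neighbours $v_1,\dots,v_\ell$, or an induced path $v_0,\dots,v_\ell$. Give all these nodes the vector $x$. Give $v_0$ colour $0$, phase $0$ and tag $1$, and give colour $c$ to $n_c$ of the others. In the first case, $v_1,\dots,v_\ell$ receive phase $1$ and tag $1/3$. In the second case, $v_i$ receives phase $i\bmod3$, and a tag $t$ is followed by $2t$ if $t\le1/2$ and by $t/3$ otherwise, which keeps all tags in $[1/6,1]$. Label all remaining nodes with zero. The output is $(0,b)$. \qed

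\section{Verifying Graph-Classifier MPNN Over Hereditary Classes With Bounded Components Is Possible}
\label{sec:pos}

If components are bounded, each of them contributes to the readout a point from one of finitely many convex sets. Convexity lets us describe the sum of any number of such contributions by linear constraints.

\begin{lemma}
\label{lem:upper}
If $\cC$ is hereditary and has bounded components, then $\orpg(\Phi_\cC,\Plin)$ is in \NEXP.
\end{lemma}

\begin{proof}
Let $G_1,\dots,G_r$ be the connected graphs in $\cC$. A member of $\cC$ is determined by the vector $m\in\Nat^r$ that counts its components of each type. Together with $0$, these vectors form a downward closed set. By Dickson's lemma its complement has finitely many minimal elements. So the vectors of members of $\cC$ are defined by a fixed Boolean combination $\chi(m)$ of linear inequalities.

Consider an ORP $(N,\varphi,\psi)$ with label constraint $\lambda$. A \emph{cell} $t$ chooses a graph $G_i$ and makes two further choices at each of its nodes: for each neuron in the layers of $N$, whether its input is positive; and truth values for the inequalities in $\lambda$ that make $\lambda$ true. There are exponentially many cells. The labellings $z$ of $G_i$ that agree with $t$ are the solutions of a system $A_tz\lhd b_t$ of strict and weak linear inequalities. On this set, the sum of the final node vectors is an affine function $D_tz+d_t$. All these data can be computed in exponential time.

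For each cell introduce an integer variable $n_t$, a real vector $z_t$ and the constraint
\[ (n_t=0\land z_t=0)\ \lor\ (n_t\ge1\land A_tz_t\lhd n_tb_t). \]
It holds exactly if $z_t$ is a sum of $n_t$ labellings that agree with $t$. For one direction, add their inequalities. For the other, take $n_t$ copies of $z_t/n_t$.

Let $m_i$ be the sum of $n_t$ over the cells of $G_i$. The ORP holds if and only if these constraints are satisfiable together with $\chi(m)$ and
\[ N_r\Bigl(\sum_t(D_tz_t+n_td_t)\Bigr)\models\psi . \]
With one further variable for each neuron of $N_r$, this is an existential formula of linear arithmetic over integer and real variables, of exponential size. Satisfiability of such formulas is in NP (App.~\ref{app:mixed}).
\end{proof}

For the lower bounds we use a standard gadget. For a CNF formula $F$, let
\[ \langle F\rangle(z)=\sum_i\dist(z_i,\{0,1\})+\sum_{\text{clauses }\Gamma}\relu\Bigl(1-\sum_{l\in\Gamma}l(z)\Bigr), \]
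where a literal $l$ is read as $z_i$ or $1-z_i$. This function is non-negative and vanishes exactly on the satisfying assignments.

\begin{lemma}
\label{lem:lower}
If $\cC$ contains all edgeless graphs, then $\orpg(\Phi_\cC,\Peq)$ is \NEXP-hard for one-layer MPNN.
\end{lemma}

\begin{proof}
The following problem is \NEXP-hard \citep[Sect.~6.1]{BGG}. Given a finite set $T$ of tiles, relations $H,V\subseteq T^2$ and tiles $w_0,\dots,w_{n-1}$, decide whether there is a map $\tau\colon\Int_{2^n}^2\to T$ with $\tau(i,0)=w_i$ for $i<n$, such that $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$.

A \emph{token} is a triple of a position, a direction $\mathsf h$ or $\mathsf v$, and a tile. By \citet{Ingham}, there is a constant $k_0$ such that for every $k\ge k_0$ some prime lies between $k^3$ and $(k+1)^3$. Number the tokens consecutively in lexicographic order, starting from $\max(k_0,4^n)$. A prime \emph{represents} token $k$ if it lies between $k^3$ and $(k+1)^3$. Every token is represented, no prime represents two tokens, and all these primes exceed $2\cdot4^n$ and have polynomially many bits.

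A \emph{placement} consists of a position $(i,j)$, tiles $t,t',t''$ and primes $p_1,\dots,p_4$ such that
\begin{itemize}
\item $(t,t')\in H$ and $(t,t'')\in V$, and $t=w_i$ if $j=0$ and $i<n$,
\item $p_1,p_2$ represent the \emph{offered} tokens $((i,j),\mathsf h,t)$ and $((i,j),\mathsf v,t)$,
\item $p_3,p_4$ represent the \emph{requested} tokens $((i+1,j),\mathsf h,t')$ and $((i,j+1),\mathsf v,t'')$.
\end{itemize}
Primality is decidable in polynomial time \citep{AKS}. We can therefore compute in polynomial time a CNF formula $F$, with auxiliary variables, that describes the binary encodings of placements.

A label consists of values $z$ for the variables of $F$ and four more numbers $x_1,\dots,x_4$. Let $z_{a,l}$ be the variable for bit $l$ of $p_a$. The penalty
\[ \langle F\rangle(z)+\sum_{a=1}^4\Bigl(\dist(x_a,[0,1])+\Bigl|1-\sum_l2^l\min(x_a,z_{a,l})\Bigr|\Bigr) \]
vanishes exactly if $z$ satisfies $F$ and $x_a=1/p_a$ for all $a$. The layer ignores the neighbours and outputs this penalty, $1$, $\relu(x_1+x_2)$ and $\relu(x_3+x_4)$. From the corresponding sums $P,A,X^+,X^-$, the readout computes
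\[ P+|A-4^n|+|X^+-X^-|. \]
We claim that output $0$ is reachable if and only if a tiling exists.

Given a tiling, fix one prime for each token and put the $4^n$ placements of the tiling on isolated nodes. Each token is offered as often as it is requested, so the output is $0$.

Conversely, output $0$ yields $4^n$ placements with $\sum_pc_p/p=0$, where $c_p$ is the number of offers minus the number of requests that use the prime $p$. Multiplying by the product of the occurring primes shows that $p$ divides $c_p$. Since $|c_p|\le2\cdot4^n<p$, all $c_p$ vanish. So each token is offered as often as it is requested. Summing over tiles shows that adjacent positions carry equally many placements, hence every position carries exactly one. Its requested tiles are then those placed to its right and above it, and we have a tiling.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:tri}.}
(i) Guess a graph from $\cC$, the signs of the inputs of all neurons at all nodes and in the readout, and the truth values of all inequalities in the specifications. What remains is a linear feasibility problem of polynomial size, as in NN verification \citep{Katz,SL21}. For hardness, the sum of $\langle F\rangle$ over the nodes of any fixed graph can be $0$ if and only if $F$ is satisfiable.

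(ii) Lemma~\ref{lem:upper} gives membership. The class contains graphs with arbitrarily many components, and selecting one node per component shows that it contains all edgeless graphs. Lemma~\ref{lem:lower} gives hardness.

(iii) Replace the output $(y_1,y_2)$ of the network $U$ from Theorem~\ref{th:universal} by $y_1+|y_2-b|$. This can be $0$ on a $\cC$-graph if and only if the $b$-th machine halts. \qed

\paragraph{Proof of Theorem~\ref{th:node}.}
Extend the layers of Lemma~\ref{lem:hub} by two more, and output $\odot\odot\alpha$. If $M$ does not halt, this vanishes everywhere. If $M$ halts, it is unbounded on every class of unbounded degree, because $(\odot\odot\alpha)(v)\ge\deg(v)\alpha(v)$.

Now let $\cC$ be hereditary, decidable and of degree at most $d$. The output of a $k$-layer node classifier at $v$ is unchanged if we pass to the subgraph induced by the nodes within distance $k$ of $v$. This subgraph is again a valid input and has at most $(d+1)^k$ nodes. We enumerate the members of $\cC$ up to this size, with all choices of $v$, and treat each as in part (i) above. \qed

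\section{Summary and applicability of results}
\label{sec:summary}

Over a hereditary class, graph-classifier MPNN can be verified formally exactly when the components are bounded. For node classifiers over a decidable hereditary class, the criterion is bounded degree. Beyond these limits, even distinguishing a constant network from an unbounded one is impossible.

\paragraph{Dependency on the GNN model.}
The impossibility results carry over to every model that can express sum aggregation and ReLU networks. They assume exact arithmetic. By continuity, the witnesses in Theorem~\ref{th:gap} can be chosen with dyadic rational labels, but their precision is not bounded in advance. There is thus no conflict with the decidability results for quantised networks. One layer is optimal in Theorem~\ref{th:gap}: without any layer, the readout receives an arbitrary non-negative number, and verification reduces to NN reachability. We do not claim that the five and six layers used for nodes of high degree are optimal.

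\paragraph{Dependency on the specifications.}
Theorem~\ref{th:gap} applies to the class of all graphs of degree at most two, while degree at most one is decidable by Theorem~\ref{th:tri}. The interval of labels cannot in general be replaced by a finite set of rationals. Over all graphs of degree at most $d$ with such labels, each layer takes finitely many values, and each value is definable in two-variable logic with counting. The numbers of nodes taking these values then range over an effectively semilinear set \citep{BLT25}, so verification is possible. We leave open a classification of all hereditary classes for finite label sets.

\begin{thebibliography}{99}\small

\bibitem[Agrawal et~al.(2004)]{AKS}
M.~Agrawal, N.~Kayal and N.~Saxena. PRIMES is in P. \emph{Annals of Mathematics} 160, 2004.

\bibitem[Benedikt et~al.(2024)]{BLMT24}
M.~Benedikt, C.-H.~Lu, B.~Motik and T.~Tan. Decidability of graph neural networks via logical characterizations. \emph{ICALP}, 2024. Extended version by Benedikt, Lu and Tan, arXiv:2404.18151.

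\bibitem[Benedikt et~al.(2025)]{BLT25}
M.~Benedikt, C.-H.~Lu and T.~Tan. Analysis of logics with arithmetic. arXiv:2508.03574, 2025.

\bibitem[Benedikt et~al.(2026)]{BLPT26}
M.~Benedikt, C.-H.~Lu, A.~Perry and T.~Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.

\bibitem[B\"orger et~al.(1997)]{BGG}
E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem[Chernobrovkin et~al.(2025)]{CSST25}
A.~Chernobrovkin, M.~S\"alzer, F.~Schwarzentruber and N.~Troquard. Verifying quantized GNNs with readout is decidable but highly intractable. arXiv:2510.08045, 2025.

\bibitem[Gilmer et~al.(2017)]{Gilmer}
J.~Gilmer, S.~Schoenholz, P.~Riley, O.~Vinyals and G.~Dahl. Neural message passing for quantum chemistry. \emph{ICML}, 2017.

\bibitem[Ingham(1937)]{Ingham}
A.~E.~Ingham. On the difference between consecutive primes. \emph{Quarterly Journal of Mathematics} 8, 1937.

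\bibitem[Kari(1996)]{Kari}
J.~Kari. A small aperiodic set of Wang tiles. \emph{Discrete Mathematics} 160, 1996.

\bibitem[Katz et~al.(2017)]{Katz}
G.~Katz, C.~Barrett, D.~Dill, K.~Julian and M.~Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. \emph{CAV}, 2017.

\bibitem[Koiran et~al.(1994)]{KCG}
P.~Koiran, M.~Cosnard and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science} 132, 1994.

\bibitem[Kuusisto and Lutz(2026)]{KL26}
A.~Kuusisto and C.~Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

\bibitem[Matiyasevich(1993)]{Mat}
Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem[Moore(1990)]{Moore}
C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64, 1990.

\bibitem[Nunn et~al.(2024)]{Nunn}
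P.~Nunn, M.~S\"alzer, F.~Schwarzentruber and N.~Troquard. A logic for reasoning about aggregate-combine graph neural networks. \emph{IJCAI}, 2024.

\bibitem[Piskac and Kuncak(2008)]{PK08}
R.~Piskac and V.~Kuncak. Fractional collections with cardinality bounds, and mixed linear arithmetic with stars. \emph{CSL}, 2008.

\bibitem[S\"alzer(2026)]{S26}
M.~S\"alzer. Degree-bounded satisfiability of local MPNNs with sum aggregation is NEXPTIME-hard. arXiv:2611.32595, 2026.

\bibitem[S\"alzer and Lange(2021)]{SL21}
M.~S\"alzer and M.~Lange. Reachability is NP-complete even for the simplest neural networks. \emph{Reachability Problems}, 2021.

\bibitem[S\"alzer and Lange(2023)]{SL23}
M.~S\"alzer and M.~Lange. Fundamental limits in formal verification of message-passing neural networks. \emph{ICLR}, 2023.

\bibitem[Schrijver(1986)]{Sch}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

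\bibitem[Wojtczak(2018)]{Woj}
D.~Wojtczak. On strong NP-completeness of rational problems. arXiv:1802.09465, 2018.

\end{thebibliography}

\appendix

\section{Proof Details}
\label{app}

\subsection{Proving that Programs Can Be Made Elementary}
\label{app:elem}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
The map $T_0(a,b)=(-b,a)$ satisfies $T_0^{-1}=T_0^3$, and
\[ T_fT_0^{-1}(a,b)=(a+f(b),\ b),\qquad T_0^{-1}T_f(a,b)=(a,\ b-f(a)). \]
These maps include the rational shears and translations along both axes. By Gaussian elimination, every rational affine map of determinant $1$ can therefore be written effectively as a non-empty product of maps $T_f$.

Consider a transition of the APP from Lemma~\ref{lem:tm}, with guard $I\times I'$ and map $A$. Write $AT_0^{-1}=T_{f_k}\cdots T_{f_1}$ with $k\ge1$. Replace the transition by a chain of $k+1$ transitions through fresh locations, with maps $T_0,T_{f_1},\dots,T_{f_k}$. The first two receive the intervals $I$ and $-I'$. Each later one receives a compact rational interval that contains the first coordinates of the image of $I\times I'$ under the composition of the preceding maps. This defines $\Pi_M$. Its only transition from $\lin$ has the interval $[0,\theta]$ and ends in a fresh location.

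A run of defect $0$ of the old APP extends to one of $\Pi_M$ with the same reward. Conversely, a run of $\Pi_M$ restricts to a run of the old APP with the same reward. To compare the defects, let $\Lambda\ge1$ be a rational Lipschitz constant for all the maps $T_f$ used, and let $k^*$ be the largest $k$.

Consider one traversal of a chain that starts at the point $(a,b)$ and contributes $E'$ to the defect. The step error of the old transition is at most $\Lambda^{k^*}E'$. Its guard error is at most $\dist(a,I)+\dist(-b,-I')$. This is bounded by the first two guard errors plus the first step error of the chain, and hence by $E'$. So the old defect is at most $\Lambda^{k^*}+1$ times the new one, and we can take $C_0=4(\Lambda^{k^*}+1)$.
\end{proof}

\subsection{Proving that the Penalty Dominates the Reward}
\label{app:penalty}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Assume that $M$ does not halt, so that $\Pi_M$ is $C_0$-safe. Let $\Lambda_f$ be a rational Lipschitz constant for all $f_c$, and $\Lambda_w$ one for $w$. Since $K\subseteq Z\times[0,d]$, every node satisfies
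\begin{equation}
\label{eq:basic}
\dist(z_v,Z)\le p_v\qquad\text{and}\qquad s_v\le d+p_v .
\end{equation}
In the first three steps we assume that all labels lie in $Z$. Call a node \emph{active} if its label is not $0$, and let $a(v)$ be the number of active neighbours of $v$. An active node is \emph{good} if $p_v<\gamma/2$ and \emph{bad} otherwise.

\emph{Step 1: decoding.}
Let $v$ be good, with colour $c$ and value $x$. A point of $K$ nearest to $(z_v,s_v)$ has a non-zero first coordinate, so it has the form $(\kappa_{c'}+\eta x',\kappa_S+\eta y)$ with $S$ admissible for $c'$. Each term of the form $\eta x$, $\eta x'$ or $\eta y$ has absolute value at most $\gamma/16$. Thus $|\kappa_c-\kappa_{c'}|<\gamma/2+\gamma/8$, which gives $c'=c$.

Since $s_v<2+\gamma/2<9/4$, the node $v$ has at most two active neighbours. The multiset $S_v$ of their colours satisfies $|\kappa_{S_v}-\kappa_S|<\gamma/2+3\gamma/16$, so $S_v=S$ is admissible for $c$. Consequently $|x-x'|\le p_v/\eta$, and the values of the active neighbours sum to $y$ up to an error of $p_v/\eta$. If $c$ is not final, this sum differs from $f_c(x)$ by at most $(1+\Lambda_f)p_v/\eta$.

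\emph{Step 2: traces.}
From each node $v_0$ of initial colour, start a \emph{trace} $v_0,v_1,\dots$ as follows. While $v_i$ is good and not of final colour, let $v_{i+1}$ be its unique neighbour with a successor colour.

A node at position $0$ of a trace has an initial colour. A node at a later position does not, since no transition enters $\lin$. If a good node occurs at a later position, then the node before it is good and is its unique neighbour of the preceding phase. By following two occurrences backwards, we see that each good node occurs at most once in all traces together. In particular, every trace is finite. It ends in a good node of final colour or in a bad node.

\emph{Step 3: paying for the rewards.}
Suppose that a trace $v_0,\dots,v_{n-1}$ ends in a good node. Its colours give a walk $e_0,\dots,e_{n-1}$ from $\lin$ to $\lout$. Let $x_i$ be the value of $v_i$ and let $x_{-1}=0$. The points $y_i=(x_i,x_{i-1})$ for $i<n$ and $y_n=A_{e_{n-1}}y_{n-1}$ form a run that meets all guards. Its defect is $\sum_{i<n-1}|x_{i-1}+x_{i+1}-f_{e_i}(x_i)|$. Safety and Step~1 give
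\[ w(z_{v_0})=x_0\le\frac{C_0(1+\Lambda_f)}{\eta}\sum_{i<n}p_{v_i}. \]

Now let $u$ be bad. By Step~2, at most $1+a(u)$ traces end in $u$, and each has a reward of at most $1$. Active labels are at least $3/4$, so (\ref{eq:basic}) gives $a(u)\le2(d+p_u)$. As $p_u\ge\gamma/2$, the total reward of these traces is at most $(2+(2+4d)/\gamma)\,p_u$.

Only nodes of initial colour contribute to $W$. Summing over all traces yields
\begin{equation}
\label{eq:discrete}
W\le C_1\sum_{v\text{ active}}p_v,\qquad\text{where }C_1=\frac{C_0(1+\Lambda_f)}{\eta}+2+\frac{2+4d}{\gamma}.
\end{equation}

\emph{Step 4: rounding.}
Now let the labels be arbitrary in $[0,1]$. Replace each $z_u$ by a nearest point $\hat z_u\in Z$, and put $\delta_u=|z_u-\hat z_u|$. By (\ref{eq:basic}) we have $\delta_u\le\min(1,p_u)$. Let $\hat p_v$, $\widehat W$, $a(u)$ and the term ``active'' refer to the rounded labelling.

An active node has an original label of at least $3/8$, and all original labels are non-negative. Hence $a(u)\le3s_u\le3(d+p_u)$, and so $a(u)\delta_u\le3(d+1)p_u$. The distance to $K$ is $1$-Lipschitz, which gives $\hat p_v\le p_v+\delta_v+(\odot\delta)(v)$. Therefore
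\[ \sum_{v\text{ active}}\hat p_v\ \le\ 2P+\sum_ua(u)\delta_u\ \le\ (3d+5)P . \]
Applying (\ref{eq:discrete}) to the rounded labelling, we obtain
\[ W\le\widehat W+\Lambda_w\sum_u\delta_u\le\bigl(C_1(3d+5)+\Lambda_w\bigr)P . \]
The constant $C=C_1(3d+5)+\Lambda_w$ is computable from $M$ and $d$, whether or not $M$ halts.
\end{proof}

\subsection{Proving the Bi-Affine Normal Form}
\label{app:dio}

\begin{proof}[Proof of Lemma~\ref{lem:dio}]
By the theorem of Davis, Putnam, Robinson and Matiyasevich \citep{Mat}, every recursively enumerable subset of $\Nat$ is the projection, onto the first variable, of the set of natural solutions of a polynomial equation with integer coefficients. Apply this to the indices of halting machines. Move terms so that both sides have non-negative coefficients, and introduce variables for all subterms. This gives a system of linear equations and equations $n_in_j=n_l$. Rewrite each of the latter as
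\[ (n_i+2)(n_j+1)=n_l+n_i+2n_j+2 . \]
It then has the form $XY=Z$, where $X,Y,Z$ are integer affine functions of $n$ with $X\ge2$ and $Y\ge1$ on $\Nat^r$.

For (ii), keep the linear equations and replace $XY=Z$ by $Xx=1$ and $Zx=Y$, with a fresh variable $x\in[0,1]$.

For (iii), replace each linear equation $L=0$ by $-1<L<1$. Replace $XY=Z$ by
\[ Xx>1,\qquad (Z-1)x<Y,\qquad Xx'<1,\qquad (Z+1)x'>Y \]
with fresh variables $x,x'\in[0,1]$. If $XY=Z$, these hold for $x$ slightly above and $x'$ slightly below $1/X$. Conversely, they imply $x,x'>0$ as well as $(Z-1)x<Y<XYx$ and $XYx'<Y<(Z+1)x'$. So $Z-1<XY<Z+1$, and $XY=Z$ by integrality. Unused variables can be added so that both lists have the same $s$.
\end{proof}

\subsection{Mixed Linear Arithmetic}
\label{app:mixed}

We recall the standard argument that satisfiability of existential linear formulas over integer and real variables is in NP. Guessing the truth values of the atoms leaves a system of strict and weak inequalities. By Motzkin's transposition theorem, its projection onto the integer variables is described by non-negative combinations of these inequalities in which the real variables cancel. It suffices to use the extreme rays of the cone of such combinations, so each resulting inequality has polynomial bit size. After clearing denominators, strict inequalities on integers can be written as weak ones.

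If a polyhedron is defined by inequalities of size at most $\ell$ each and contains an integer point, then it contains one of size polynomial in $\ell$ and the dimension, regardless of the number of inequalities \citep[Sect.~17.1]{Sch}. We guess this point and solve for the real variables by linear programming.

\end{document}
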